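# The Price of the Hyperbolic Tangent Input Penalty in Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive dynamic programming (ADP) commonly handles input saturation by replacing the quadratic control cost $u^\top\bar Ru$ with a nonquadratic penalty whose optimal policy is a hyperbolic tangent. This paper determines what the replacement costs. We evaluate the exact minimizer of the penalized problem under the original quadratic cost, on the disturbance-free design model, and compare it with the best control that obeys the same input bounds. For the penalty weight $R=\kappa\bar R$, the worst-case ratio is found for every $\kappa>0$ in three problem classes. For linear plants with quadratic state costs, it equals $\gamma^*\approx1.0542$ at $\kappa=1$. For linear plants with convex state costs, it is about $1.1049$ at $\kappa=1$ and returns to $\gamma^*$ at $\kappa=0.8$. For nonlinear plants, it equals $2\ln2$ at both weights. Neither $\gamma^*$ nor $2\ln 2$ can be lowered by tuning $R$ to the plant and the initial state, even for stable single-input plants. The formulas extend to concave saturation functions whose penalty is finite at the input bound.

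## I. Introduction

Adaptive dynamic programming needs the optimal policy as an explicit function of the value gradient, and prefers this function to be smooth. Under input saturation, the standard way to obtain one is to integrate the inverse of $\tanh$ and use the result as the input penalty [1], [2]. The control that is then learned is optimal for a different cost from the one the user specified.

Li et al. [3] draw attention to this compromise. They argue from a plot that, after adjusting its weight $R$, the penalty approximates a desired criterion $u^\top\bar Ru$ well. This raises a quantitative question: how much performance can be lost, and which $R$ loses the least?

### A. Prior and related works

*Nonquadratic input penalties:* The penalty goes back to Lyshevski [1] and was brought into neural network ADP by Abu-Khalaf and Lewis [2]. It is also used in power series designs [4]. These works measure optimality in the modified cost. The quadratic problem with hard input bounds, which is our benchmark, is studied in [5].

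*Suboptimality bounds:* The bounds in [6], [7] concern the error caused by approximating a value function. The loss studied here remains when the value function is exact. Interior point methods [8] remove the effect of a penalty by sending its weight to zero, whereas here the penalty is the whole control cost. Classical entropy inequalities [9] place the tanh penalty between $u^2$ and $(2\ln2)u^2$, which immediately gives the ratio $2\ln 2$. We know of no sharper bound.

*Price of anarchy:* Our upper bounds combine a variational inequality with a scalar inequality. We take this method from the analysis of selfish routing [10], [11]. There, the scalar bound is attained by a network of two links. Here it must be attained by a time-invariant plant with one input, for all weights at once. For this we spread a pulse with a chirp, a device familiar from radar [12].

### B. Contribution

The paper makes three contributions.

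1. For linear plants with quadratic or convex state costs, we find the exact worst-case loss as a function of $R=\kappa\bar R$. Its minimum is about $5.4\%$ for the tanh penalty, regardless of the dimensions.
2. For nonlinear plants, we show that the elementary bound is exact. Its minimum is about $38.6\%$. The choice $R=0.8\bar R$ is worst-case optimal in all three classes.
3. We construct single-input plants on which every choice of $R$ incurs these losses, up to an arbitrarily small error.

Section II formulates the problem. Section III states the results and proves the upper bounds. Section IV evaluates the constants, and Section V concludes. The lower bounds are proved in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The unitary Fourier transform of $p$ is $\hat p$. The indicator function of $[0,1]$ is $\Pi$.

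## II. Problem formulation

### A. Desired cost and penalized cost

Consider the auxiliary system of [3],
$$\dot x=f(x)+g(x)u+h(x)v,\qquad x(0)=x_0,\qquad |u_j|\le\beta,\quad j=1,\dots,m. \tag{1}$$
The pseudo control $v$ is unconstrained. When $h=0$, (1) is the nominal plant. A measurable control $(u,v)$ is admissible if it obeys the bounds and (1) has a solution on $[0,\infty)$.

Let $\ell:\mathbb R^n\to[0,\infty]$ be a lower semicontinuous state cost, let $\rho>0$, and let $\bar R\succ0$ be diagonal. The desired cost is
$$J=\int_0^\infty\big(\ell(x)+\rho|v|^2+u^\top\bar Ru\big)\,dt .$$
Its infimum over admissible controls is $J^*$, and we assume $0<J^*<\infty$.

The penalized cost $J_\kappa$ is obtained by replacing $u^\top\bar Ru$ with
$$\mathcal W(u)=\sum_{j=1}^m2\beta R_j\int_0^{u_j}\phi^{-1}(s/\beta)\,ds,\qquad R=\kappa\bar R,\quad\kappa>0 .$$
Under the usual verification hypotheses, its value function $V$ gives a minimizer through the policy
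$$u=-\beta\phi\big(R^{-1}g^\top\nabla V/(2\beta)\big),\qquad v=-h^\top\nabla V/(2\rho)$$
of [2], [3]. We work directly with minimizers, so no regularity of $V$ is needed.

**Assumption 1.** The function $\phi$ is odd, continuously differentiable, strictly increasing, and concave on $[0,\infty)$. Moreover, $\phi'(0)=1$, $\phi(\infty)=1$, and $\bar w:=2\int_0^\infty(1-\phi(s))\,ds<\infty$.

Assumption 1 is in force throughout. Put $\psi=\phi^{-1}$ and $w(a)=2\int_0^a\psi(s)\,ds$. Then $\psi(a)/a$ is nondecreasing on $(0,1)$ and tends to $1$ as $a\to0$. Also $w(1)=\bar w$, and
$$a^2\le w(a)\le\bar w a^2,\qquad w(a)-a^2\ \text{is convex on }[-1,1]. \tag{2}$$
For $\phi=\tanh$ we have $\bar w=2\ln2$. In particular, the penalty is finite at the input bound, and only its derivative diverges.

We normalize $u$ by $\beta$ and absorb the weights $\beta^2\bar R_j$ into the measure on $[0,\infty)\times\{1,\dots,m\}$. Then
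$$J=G+\|u\|^2,\qquad J_\kappa=G+\kappa\,\mathcal E(u),\qquad \mathcal E(u)=\int w(u),$$
where $G=\int_0^\infty(\ell(x)+\rho|v|^2)\,dt$. We omit $v$ from the arguments of $G$, $J$ and $J_\kappa$.

### B. Worst-case loss

We consider three nested classes of problems.

- **Class Q:** the dynamics are $\dot x=Ax+B_1u+B_2v$, and $\ell(x)=x^\top Qx$ with $Q\succeq0$.
- **Class C:** the dynamics are linear, and $\ell$ is convex. This includes convex barriers for state constraints.
- **Class N:** the dynamics and the state cost are general.

**Problem 1.** For each class, find
$$\Lambda(\kappa)=\sup\frac{J(u)}{J^*},$$
where the supremum is over all problems in the class, all initial states, and all minimizers $u$ of $J_\kappa$.

We denote the three functions by $\Lambda_{\rm Q}$, $\Lambda_{\rm C}$ and $\Lambda_{\rm N}$.

## III. Exact loss of the input penalty

### A. A scalar inequality

Define
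$$K(k)=\frac{k^2}{2k-1}\quad(k>\tfrac12),\qquad M(k)=\max_{0\le a<1}\big[a^2+2k(1-a)\psi(a)\big]\quad(k>0).$$
As $a\to1$, we have $(1-a)\psi(a)\le\int_a^1\psi\to0$, so the bracket tends to $1$. It does so from above, because $\psi(a)\to\infty$. Hence the maximum exceeds $1$ and is attained in $(0,1)$, and $M$ is continuous and strictly increasing.

The function $K$ is convex and decreases from $\infty$ to $1$ on $(\frac12,1]$. There is therefore a unique $k^*\in(\frac12,1)$ with
$$K(k^*)=M(k^*)=:\gamma^*. \tag{3}$$
Let $\Gamma=K$ on $(\frac12,k^*]$ and $\Gamma=M$ on $[k^*,\infty)$.

**Lemma 1.** For $k>\frac12$ and $a,b\in[-1,1]$,
$$a^2+2k\psi(a)(b-a)\le\Gamma(k)\,b^2. \tag{4}$$
Here $\psi(a)(b-a)$ is read as $0$ if $a=b$, and as $-\infty$ if $|a|=1$ and $b\ne a$.

*Proof.* By symmetry, take $a\ge0$. If $b\le a$, then $\psi(a)\ge a$ bounds the left side by $(1-2k)a^2+2kab\le K(k)b^2$.

If $0<a<b$, put $t=a/b\in[a,1)$. The left side divided by $b^2$ is
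$$t^2+2k\frac{\psi(a)}a\,t(1-t)\le t^2+2k\psi(t)(1-t)\le M(k).$$
The case $a=0$ is trivial.

It remains to check that $\max\{K,M\}=\Gamma$. On $(\frac12,1]$ this follows from monotonicity. For $k\ge1$, we have $K(k)=\max_{0\le t\le1}[t^2+2kt(1-t)]\le M(k)$. ∎

The two cases describe opposite errors. A small weight makes the controller spend too much on small inputs, which is measured by $K$. A large weight keeps it too far from saturation, which is measured by $M$.

### B. Linear plants

**Theorem 1.** For linear plants with quadratic state costs,
$$\Lambda_{\rm Q}(\kappa)=\begin{cases}(1+\kappa)^2/(4\kappa),&\kappa\le2k^*-1,\\ \gamma^*,&2k^*-1\le\kappa\le1,\\ K(\mu_\kappa),&\kappa\ge1,\end{cases}$$
where $\mu_\kappa$ is the unique solution of $K(\mu)=M(\kappa\mu)$ in $(\frac12,k^*]$. For linear plants with convex state costs,
$$\Lambda_{\rm C}(\kappa)=\begin{cases}1/(\kappa(2-\kappa)),&\kappa\le2-1/k^*,\\ \gamma^*,&2-1/k^*\le\kappa\le k^*,\\ M(\kappa),&\kappa\ge k^*.\end{cases}$$

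*Proof.* We prove the upper bounds here. The lower bound $\gamma^*$ follows from Theorem 3, and the other branches are attained in Appendix B.

Let $a$ minimize $J_\kappa$, and let $b$ be any admissible control with finite cost. As $t\downarrow0$, the quotients $[w(a+t(b-a))-w(a)]/t$ decrease to $2\psi(a)(b-a)$. They are bounded above by the integrable function $w(b)-w(a)$. By monotone convergence, the directional derivative of $\mathcal E$ at $a$ toward $b$ is
$$I=\int2\psi(a)(b-a).$$
Integrating (4) gives
$$\|a\|^2+kI\le\Gamma(k)\|b\|^2,\qquad k>\tfrac12. \tag{5}$$

*Class C.* The functional $G$ is convex in $(u,v)$. Optimality of $a$ along the segment toward $b$ gives $G(a)\le G(b)+\kappa I$, so $I$ is finite. For $\mu\ge1$, nonnegativity of $G$ gives $G(a)\le\mu G(b)+\mu\kappa I$. Adding (5) with $k=\mu\kappa$ yields
$$J(a)\le\max\{\mu,\Gamma(\mu\kappa)\}\,J(b). \tag{6}$$
The three branches follow from these choices.

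- For $\kappa\le2-1/k^*$, take $\mu=1/(\kappa(2-\kappa))$. Then $\mu\kappa=1/(2-\kappa)\le k^*$ and $K(\mu\kappa)=\mu$.
- In the middle range, take $\mu=k^*/\kappa\in[1,\gamma^*]$.
- For $\kappa\ge k^*$, take $\mu=1$.

*Class Q.* Now $G=\|y\|^2$, where $y=(Q^{1/2}x,\sqrt\rho\,v)$ is affine in the control. Optimality gives $2\langle y_a,y_b-y_a\rangle+\kappa I\ge0$. Hence, for every $\mu>\frac12$,
$$\|y_a\|^2\le(1-2\mu)\|y_a\|^2+2\mu\langle y_a,y_b\rangle+\mu\kappa I\le K(\mu)\|y_b\|^2+\mu\kappa I .$$
Adding (5) yields
$$J(a)\le\max\{K(\mu),\Gamma(\mu\kappa)\}\,J(b). \tag{7}$$
Again there are three choices.

- For $\kappa\le2k^*-1$, take $\mu=(1+\kappa)/(2\kappa)$. Then $\mu\kappa\le k^*$ and $K(\mu)=K(\mu\kappa)=(1+\kappa)^2/(4\kappa)$.
- In the middle range, take $\mu=k^*/\kappa\in[k^*,k^*/(2k^*-1)]$. The convex function $K$ equals $\gamma^*$ at both endpoints, so $K(\mu)\le\gamma^*$.
- For $\kappa\ge1$, take $\mu=\mu_\kappa$. Since $M(\kappa\mu)=K(\mu)\ge\gamma^*$, we have $\kappa\mu\ge k^*$ and $\Gamma(\kappa\mu)=K(\mu)$.

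Taking the infimum over $b$ proves the upper bounds. ∎

The first branch of $\Lambda_{\rm Q}$ is the Kantorovich constant. It comes from small signals and is unrelated to saturation.

A learned critic gives only an approximate minimizer. In Class Q the guarantee degrades continuously.

**Corollary 1.** Consider a problem in Class Q with $1/\bar w\le\kappa\le1$, for which $J_\kappa$ has a minimizer $a$. If an admissible control satisfies $J_\kappa(u)\le(1+\eta)J_\kappa(a)$, then
$$J(u)\le\Big(\sqrt{\Lambda_{\rm Q}(\kappa)}+\sqrt{\eta\bar w}\Big)^2J^*.$$

*Proof.* By (2) and strong convexity at the minimizer,
$$\|y_u-y_a\|^2+\kappa\|u-a\|^2\le J_\kappa(u)-J_\kappa(a)\le\eta\kappa\bar wJ^*.$$
Since $\kappa\le1$, the distance between $(y_u,u)$ and $(y_a,a)$ is at most $\sqrt{\eta\bar wJ^*}$. The claim follows from the triangle inequality, because $J=\|(y,u)\|^2$. ∎

### C. Nonlinear plants

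**Theorem 2.** For every $\kappa>0$,
$$\Lambda_{\rm N}(\kappa)=\max\{1/\kappa,\ \bar w,\ \kappa\bar w\}.$$
The supremum is approached by smooth single-input plants of order four with a positive definite quadratic state cost.

*Proof.* By (2), $\min\{1,\kappa\}J\le J_\kappa\le\max\{1,\kappa\bar w\}J$. This gives the upper bound. For the lower bound, see Appendix C. ∎

### D. Limits of tuning

In Problem 1, the weight is chosen before the plant. One might expect to do better by adjusting it afterward. In the worst case, this gains nothing.

**Theorem 3.** Let $\epsilon>0$.

(i) There are a single-input linear plant with $A$ Hurwitz and no pseudo control, a matrix $Q\succ0$, and an initial state such that, for every $\kappa>0$, the minimizer $u$ of $J_\kappa$ satisfies $J(u)\ge(\gamma^*-\epsilon)J^*$.

(ii) There are a smooth single-input plant of order four, with a globally asymptotically stable drift and no pseudo control, a matrix $Q\succ0$, and an initial state such that, for every $\kappa>0$, every minimizer $u$ of $J_\kappa$ satisfies $J(u)\ge(\bar w-\epsilon)J^*$.

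*Proof.* See Appendices A and C. ∎

**Remark 1.** In (i), the state cost nearly fixes the input on a set of frequencies and leaves it free elsewhere. The required input can be supplied partly by a short pulse and partly by a long signal of small amplitude. The penalty overcharges the pulse relative to the long signal. Scaling $R$ changes both charges by the same factor, so it cannot correct the allocation.

**Remark 2.** Theorem 3 concerns tuning of the input weight, with the state cost held fixed. The order of the plant in (i) depends on $\epsilon$. A particular plant may lose much less than the worst case.

## IV. Numerical examples

### A. Example 1: the hyperbolic tangent

For $\phi=\tanh$, the function maximized in $M(k)$ is
$$a^2+k(1-a)\ln\frac{1+a}{1-a}.$$
Its second derivative is $2-4k/((1-a)(1+a)^2)\le2-27k/8$, so it is strictly concave for $k>16/27$.

At $k=0.8152$ and $a=0.93$, its value is $1.0541687$ to seven decimals, and its slope is less than $10^{-3}$ in magnitude. Concavity gives $1.054168<M(k)<1.054170$, while $K(k)=1.0541736$ to seven decimals. Since $\gamma^*$ lies between $M(k)$ and $K(k)$,
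$$1.054168<\gamma^*<1.054174,\qquad k^*\approx0.8152 .$$
Theorems 1 and 2 give the following rounded values.

| Class | $\kappa=0.5$ | $\kappa=0.7$ | $\kappa=0.8$ | $\kappa=1$ | Optimal $\kappa$ |
|---|---|---|---|---|---|
| Q | 1.1250 | 1.0542 | 1.0542 | 1.0542 | $[0.6304,\,1]$ |
| C | 1.3333 | 1.0989 | 1.0542 | 1.1049 | $[0.7733,\,0.8152]$ |
| N | 2.0000 | 1.4286 | 1.3863 | 1.3863 | $[0.7213,\,1]$ |

Thus $R=\bar R$ is optimal in Classes Q and N. In Class C it nearly doubles the smallest worst-case loss. The weight $R=0.8\bar R$ is optimal in all three.

### B. Example 2: an algebraic saturation

For $\phi(s)=s/\sqrt{1+s^2}$, equation (3) gives $k^*\approx0.746$ and $\gamma^*\approx1.130$, and $\bar w=2$. The slower approach to saturation more than doubles both worst-case losses.

## V. Conclusion

We have determined the exact worst-case performance loss caused by the nonquadratic input penalty of constrained ADP. For the hyperbolic tangent with the best weight, it is about $5.4\%$ for linear plants with convex state costs and about $38.6\%$ for nonlinear plants. Tuning the input weight to the problem improves neither number. The comparison is made on the design model (1). The corresponding loss on a plant subject to disturbances is not addressed here.

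## Appendix A: Proof of Theorem 3(i)

In all appendices, $m=1$, $\beta=\bar R=1$ and $h=0$. Controls are extended by zero to $t<0$, and norms are taken on $\mathbb R$. In each example $J_\kappa$ has a minimizer, because $\mathcal E(u)\ge\|u\|^2$ and both $G$ and $\mathcal E$ are weakly lower semicontinuous.

An *exponential sum* is a function $\sum_{j=1}^Nc_je^{-jt}$ on $t\ge0$. It is a free output of the Hurwitz system $\dot\zeta=-\operatorname{diag}(1,\dots,N)\zeta$. By the Weierstrass theorem in the variable $e^{-t}$, every continuous compactly supported function on $[0,\infty)$ is a limit of exponential sums in the norm $\sup_te^t|\cdot|$. The convergence is then uniform and holds in $L^1$ and $L^2$.

*Step 1: two signals.* We construct $a,b\in L^2(\mathbb R)$ with $\sup|a|<1$ and $|b|\le1$ such that

- $p=\psi(a)$ and $d=b-a$ have Fourier transforms carried by disjoint sets;
- $\|a\|^2/\|b\|^2$ is arbitrarily close to $\gamma^*$.

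Write $k=k^*$. Let $\alpha\in(0,1)$ attain $M(k)$, and define $\theta\in(0,1)$ by
$$\frac{1-\alpha}{1-\theta}=\frac{1-k}{k}\,\frac{\psi(\alpha)}{\theta}. \tag{8}$$
For $L>0$, let $S$ be the set of frequencies $\omega$ with $L\omega^2\in[-\pi\theta,\pi\theta]$ modulo $2\pi$. Let $P$ be the orthogonal projection with Fourier multiplier $\mathbf 1_S$. It preserves real functions, since $S$ is symmetric. We have
$$\mathbf 1_S(\omega)=\theta+\sum_{j\ne0}\frac{\sin(\pi j\theta)}{\pi j}\,e^{ijL\omega^2},$$
where the symmetric partial sums are uniformly bounded and converge almost everywhere.

The multiplier $e^{is\omega^2}$ is convolution with a kernel of constant modulus $(4\pi|s|)^{-1/2}$. Since $\sum_{j\ge1}j^{-3/2}<\infty$, it follows that
$$P\Pi=\theta\Pi+r,\qquad\|r\|_\infty=O(L^{-1/2}).$$
The identity $\|P\Pi\|^2=\langle P\Pi,\Pi\rangle$ then gives $\|r\|^2\to\theta(1-\theta)$ as $L\to\infty$.

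Fix $\sigma\in(0,1)$ and set
$$p=\frac{\psi(\alpha)}\theta P\Pi,\qquad a=\phi(p),\qquad d=\sigma\frac{1-\alpha}{1-\theta}(\Pi-P\Pi),\qquad b=a+d.$$
Then $\hat p$ vanishes outside $S$, and $\hat d$ vanishes on $S$.

On $[0,1]$, we have $a\to\alpha$ and $b\to\alpha+\sigma(1-\alpha)<1$ uniformly. Outside $[0,1]$,
$$a=\Big(\frac{\psi(\alpha)}\theta+o(1)\Big)r,\qquad b=\Big(\frac{\psi(\alpha)}\theta-\sigma\frac{1-\alpha}{1-\theta}+o(1)\Big)r,$$
again uniformly. The amplitude bounds therefore hold for large $L$.

By (8),
$$Z:=\psi(\alpha)^2\frac{1-\theta}\theta=\frac{k(1-\alpha)\psi(\alpha)}{1-k}.$$
Letting $L\to\infty$ and then $\sigma\to1$ gives
$$\|a\|^2\to\alpha^2+Z,\qquad\|b\|^2\to1+\Big(\frac{2k-1}k\Big)^2Z .$$
By (3), $\gamma^*=\alpha^2+2(1-k)Z$ and $\gamma^*(2k-1)^2/k^2=2k-1$. Hence $\gamma^*$ times the second limit is $\gamma^*+(2k-1)Z=\alpha^2+Z$, as required.

From now on, $a$ and $b$ are fixed. Let $\eta\in(0,1)$. The letter $C$ denotes constants that depend only on $\|a\|$.

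*Step 2: a stable filter.* There is a real, stable, strictly proper transfer function $H$ such that $n(\omega)=|H(i\omega)|^2>0$ for all $\omega$ and
$$\|Hd\|\le\eta,\qquad\int\frac{|\hat p|^2}{1+n}\,d\omega\le\eta^2. \tag{9}$$

Indeed, for large $T$, the weight $T\mathbf 1_S$ satisfies both inequalities strictly, with $\|Hd\|^2$ read as $\int n|\hat d|^2$. It is a bounded almost-everywhere limit of nonnegative, even, continuous, compactly supported functions. Each of these is a uniform limit of functions $sq(s)$, where $s=1/(1+\omega^2)$ and $q$ is a polynomial that is positive on $[0,1]$. By dominated convergence, some such $n=sq(s)$ satisfies (9).

If $q$ has degree $D$, then $(1+\omega^2)^Dq(s)$ is a positive even polynomial of degree at most $2D$. It equals $|N(i\omega)|^2$ for a real polynomial $N$ of degree at most $D$. Take $H(z)=N(z)/(1+z)^{D+1}$.

Since $n>0$, we can also choose $\lambda\ge1$ with $\int|\hat a|^2/(1+\lambda n)\,d\omega\le\eta^2$. By the Cauchy–Schwarz inequality, every $e\in L^2$ satisfies
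$$|\langle p,e\rangle|\le\eta\big(\|e\|^2+\|He\|^2\big)^{1/2},\qquad|\langle a,e\rangle|\le\eta\big(\|e\|^2+\lambda\|He\|^2\big)^{1/2}. \tag{10}$$

*Step 3: the plant.* Translate $a$ and $b$, and with them $p$ and $d$, far to the right. This preserves (9) and (10). Let $b_+$ be the restriction of $b$ to $t\ge0$. For a sufficiently large translation, $\|H(b_+-b)\|\le\eta$, and there is an exponential sum $u_0$ with $|u_0|\le1$ and
$$\|u_0-a\|\le\eta,\qquad\|H(u_0-a)\|\le\eta,\qquad\mathcal E(u_0)\le\mathcal E(a)+\eta .$$
Here we use that $\sup|a|<1$, that $H$ is bounded on $L^2$, and that $\mathcal E$ is $L^2$-continuous on functions bounded away from $\pm1$.

The plant consists of the generator of $u_0$ and a minimal realization of $H$, initially at rest and driven by $u-u_0$. Its system matrix is block triangular and Hurwitz. Let $c^\top x$ be the filter output, and put $Q=cc^\top+\varepsilon I$. Then
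$$G(u)=\|H(u-u_0)\|^2+\varepsilon\|x\|^2 .$$
Choose $\kappa_0>0$ with $\kappa_0\mathcal E(u_0)\le1/(2\lambda)$. Then choose $\varepsilon>0$ so small that
$$G(u_0)\le\min\{\kappa_0\eta,\ 1/(2\lambda)\}$$
and $\varepsilon\|x\|^2\le\eta$ under the control $b_+$. Since $\|H(b_+-u_0)\|\le3\eta$,
$$J^*\le J(b_+)\le\|b\|^2+9\eta^2+\eta. \tag{11}$$

*Step 4: every weight incurs the loss.* Let $u$ minimize $J_\kappa$. We claim that
$$J(u)\ge\|a\|^2-C\sqrt\eta, \tag{12}$$
uniformly in $\kappa$. We may assume $J(u)\le\|a\|^2$. Then $\|u-a\|$, $\|u-u_0\|$ and $\|H(u-a)\|$ are at most $C$. Comparison with the control $u_0$ gives
$$\|H(u-u_0)\|^2+\kappa\mathcal E(u)\le G(u_0)+\kappa\mathcal E(u_0). \tag{13}$$

If $\kappa\ge\kappa_0$, then (13) gives $\mathcal E(u)\le\mathcal E(a)+2\eta$. By (2) and the first inequality in (10),
$$\|u-a\|^2\le\mathcal E(u)-\mathcal E(a)-2\langle p,u-a\rangle\le C\eta .$$

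If $\kappa<\kappa_0$, then (13) gives $\lambda\|H(u-u_0)\|^2\le1$. The second inequality in (10) gives $|\langle a,u-u_0\rangle|\le C\eta$, and hence $\langle a,u\rangle\ge\|a\|^2-C\eta$.

In both cases $\|u\|^2\ge\|a\|^2-C\sqrt\eta$, which proves (12). Taking $\eta$ small in (11) and (12) completes the proof. ∎

## Appendix B: Lower bounds in Theorem 1

**Lemma 2.** Let $\ell_0(y)$ be $c|y|$ or $qy^2$, with $c,q>0$. Let $z\in\mathbb R$, $\alpha\in(-1,1)$ and $b\in[-1,1]$, and suppose that $\sigma=-2\kappa\psi(\alpha)$ is a subgradient of $\ell_0$ at $\alpha-z$. Then
$$\Lambda(\kappa)\ge\frac{\ell_0(\alpha-z)+\alpha^2}{\ell_0(b-z)+b^2},$$
provided the denominator is positive. Here $\Lambda=\Lambda_{\rm C}$ for the first choice of $\ell_0$, and $\Lambda=\Lambda_{\rm Q}$ for the second.

*Proof.* Take the plant $\dot y=-\lambda(y-u+u_0)$, $y(0)=0$, together with the generator of an exponential sum $u_0$. Let $\ell(x)=\ell_0(y)+\varepsilon|x|^2$. Let $\lambda\to\infty$, and let $u_0\to z\Pi$ in $L^1$ and $L^2$. Choose $\varepsilon$ last, so that its contribution under the controls $\alpha\Pi$ and $b\Pi$ tends to zero.

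The filter $\lambda/(s+\lambda)$ and its adjoint are contractions that converge strongly to the identity on $L^1$ and $L^2$. Therefore
$$G(\alpha\Pi)\to\ell_0(\alpha-z),\qquad G(b\Pi)\to\ell_0(b-z).$$
In particular, the minimizers $u$ of $J_\kappa$ are bounded in $L^2$, so their outputs satisfy $\langle y,\Pi\rangle=\langle u,\Pi\rangle-z+o(1)$. The subgradient inequality on $[0,1]$ and (2) give
$$G(u)\ge\ell_0(\alpha-z)+\sigma\langle u-\alpha\Pi,\Pi\rangle-o(1),$$
$$\kappa\mathcal E(u)\ge\kappa w(\alpha)-\sigma\langle u-\alpha\Pi,\Pi\rangle+\kappa\|u-\alpha\Pi\|^2 .$$
Adding these and using $J_\kappa(u)\le J_\kappa(\alpha\Pi)$ shows that $u\to\alpha\Pi$ in $L^2$. Hence $J(u)\ge\ell_0(\alpha-z)+\alpha^2-o(1)$. Finally, $J^*\le J(b\Pi)$. ∎

Four choices in Lemma 2 give the remaining branches.

1. *Class C, small $\kappa$.* Take $z=\alpha>0$, $c=2\kappa\psi(\alpha)$ and $b=\kappa\alpha$. As $\alpha\to0$, the ratio tends to $1/(\kappa(2-\kappa))$.

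2. *Class C, large $\kappa$.* Let $\alpha$ attain $M(\kappa)$, and take $z=b=1$ and $c=2\kappa\psi(\alpha)$. The ratio is $M(\kappa)$.

3. *Class Q, small $\kappa$.* Take $q=\kappa$, $z=\alpha+\psi(\alpha)$ and $b=\kappa z/(1+\kappa)$. As $\alpha\downarrow0$, the ratio tends to $(1+\kappa)^2/(4\kappa)$.

4. *Class Q, large $\kappa$.* Put $\mu=\mu_\kappa$, and let $\alpha$ attain $M(\kappa\mu)$. Take
$$b=1,\qquad z=\alpha+\frac{\mu(1-\alpha)}{1-\mu},\qquad q=\frac{\kappa\psi(\alpha)}{z-\alpha}.$$
Then $z-1=(2\mu-1)(z-\alpha)/\mu$, so
$$q(z-\alpha)^2-K(\mu)q(z-1)^2=2\kappa\mu(1-\alpha)\psi(\alpha)=K(\mu)-\alpha^2 .$$
The ratio is $K(\mu)$. ∎

## Appendix C: Proofs of Theorems 2 and 3(ii)

Fix a small $\eta>0$. Choose a smooth function $\chi_1$ supported in $(0,1)$, with $0\le\chi_1\le1+\eta$ and $\int\chi_1=1$. Choose a smooth function $\chi_2$ with compact support in $(1,\infty)$ and $\|\chi_2\|=1$. Make its amplitude so small that $\sqrt E\chi_2$ is admissible and
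$$\mathcal E(\sqrt E\chi_2)\le(1+\eta)E\qquad\text{for }0\le E\le\bar w .$$
Write $m_i=\int\chi_iu$. By the Jensen and Cauchy–Schwarz inequalities,
$$m_1\ge1-\eta\ \Longrightarrow\ \mathcal E(u)\ge w_\eta:=\frac{w(1-\eta)}{1+\eta},\qquad\qquad\|u\|\ge m_2. \tag{14}$$
Note that $w_\eta\to\bar w$ as $\eta\to0$.

Let $F_1,F_2$ be smooth functions with compactly supported derivatives. Let $\chi_3$ be a nonzero smooth bump supported to the right of $\chi_2$. Consider
$$\dot s=-s,\qquad\dot z_i=-z_i+s\chi_i(-\ln s)\,u\quad(i=1,2),$$
$$\dot y=-y+\chi_3(-\ln s)\,F_1(z_1/s)\,F_2(z_2/s),$$
where the terms containing a bump are set to zero for $s\le0$. The drift is smooth and globally Lipschitz, and the input gain is bounded. The origin is globally asymptotically stable for $u=0$, because the bump terms vanish near $s=0$.

Start from $s=1$ and $z_1=z_2=y=0$. Then $s=e^{-t}$, and $z_i/s=m_i$ on the support of $\chi_3$. Scale $\chi_3$ so that $\|y\|^2=F_1(m_1)^2F_2(m_2)^2$. The norms of $s,z_1,z_2$ are bounded uniformly over admissible controls. Thus, for any $\varepsilon>0$, giving these three states a small positive weight in a diagonal $Q$ yields
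$$F_1(m_1)^2F_2(m_2)^2\le G(u)\le F_1(m_1)^2F_2(m_2)^2+\varepsilon. \tag{15}$$
We take $\varepsilon<\eta^2$.

*The bound $\bar w$, for all $\kappa$ at once.* Put $E=w_\eta/(1+\eta)$ and $a=\sqrt E\chi_2$. Choose $F_1\ge\eta$, with $F_1=\bar w$ on $(-\infty,1-\eta]$ and $F_1(1)=\eta$. Choose $F_2=1$ on $(-\infty,(1-\eta)\sqrt E]$ and $F_2(\sqrt E)=0$. Then
$$G(a)\le\varepsilon,\qquad\mathcal E(a)\le w_\eta,\qquad J^*\le J(\Pi)\le1+2\eta^2 .$$

Suppose $J(u)<(1-\eta)^2E$. By (14), $F_2(m_2)=1$, so $G(u)\ge\eta^2>G(a)$. Also $G(u)<\bar w\le\bar w^2$, which forces $m_1>1-\eta$ and hence $\mathcal E(u)\ge\mathcal E(a)$. Thus $J_\kappa(u)>J_\kappa(a)$ for every $\kappa>0$.

Every minimizer therefore satisfies $J(u)\ge(1-\eta)^2E$. Letting $\eta\to0$ proves Theorem 3(ii).

*The bound $\kappa\bar w$.* Take $F_2=1$, $F_1(1)=0$, and $F_1^2=\kappa w_\eta-2\varepsilon$ on $(-\infty,1-\eta]$. Since $J_\kappa(0)<\kappa w_\eta$, every minimizer has $m_1<1-\eta$ by (14). Its desired cost is at least $\kappa w_\eta-2\varepsilon$, while $J^*\le J(\Pi)\le1+\varepsilon$.

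*The bound $1/\kappa$.* Take $F_1=1$, $F_2(1)=0$, and $F_2^2=\kappa(1+\eta)+2\varepsilon$ on $(-\infty,1-\eta]$. Since $J_\kappa(\chi_2)\le\kappa(1+\eta)+\varepsilon$, every minimizer has $m_2>1-\eta$. Its desired cost is at least $(1-\eta)^2$, while $J^*\le J(0)\le\kappa(1+\eta)+3\varepsilon$.

Letting $\eta\to0$ in the last two cases completes the proof of Theorem 2. ∎
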